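# Finite Optimal Inputs for the Information Bottleneck on Compact Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be the output of a channel with input $Y$. We study the input distributions that maximize $I(Y;U)$ when $U$ is generated from $X$ subject to $I(X;U)\le R$, with $0<R<\infty$. For Gaussian vector channels of any dimension with full column rank, a compact input alphabet, and optional second-moment constraints, we prove that every optimal input has finite support. In particular, no circularly symmetric input is optimal on the peak-limited complex Gaussian channel, although the optimum without a bottleneck is circularly symmetric. Finiteness holds for every channel that depends analytically on an input from a compact subset of $\mathbb R^d$ and meets integrability and linear independence conditions. On general standard Borel alphabets, with no smoothness, we show that every optimal input has atoms, provided that the likelihood ratios are bounded and atomless and the channel densities are linearly independent.

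## I. Introduction

The Information Bottleneck (IB) method [1] compresses an observation $X$ while retaining information about a second variable $Y$. The trade-off is described by

$$
S_{\mathrm{IB}}(R)=\sup\{I(Y;U):\ Y-X-U,\ I(X;U)\le R\}. \tag{1}
$$

Pichler and Koliander [2] showed that, on arbitrary alphabets, (1) is the information per letter that block quantizers of rate $R$ can retain. Their proof approximates a general source by finite ones.

One application of (1) is the compression of a channel output. There the law of the input $Y$ is also a design choice. Maximizing (1) over this law gives a quantity $C(R)$, which is also the capacity formula for a relay that does not know the codebook [3]. Sanderovich et al. [3] found that binary inputs can outperform Gaussian inputs. The characterization of the optimal inputs is posed as an open problem in [4, Sec. V] and [5].

Without a bottleneck, Smith [6] proved that the capacity-achieving input of the peak-limited real Gaussian channel has finite support. His argument uses the isolation of the zeros of an analytic function of one variable. In higher dimensions it only confines the support to a null set [7], and finiteness is in fact false: the optimal input of the peak-limited complex channel is uniform in phase on finitely many circles [8]. If $U$ has a fixed number of values, a finite optimal input exists by a dimension count [9]. The constraint in (1), however, puts no bound on the alphabet of $U$.

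We show that, for a broad class of analytic channels with compact input alphabets, a bottleneck of any finite rate forces the optimal input to be finite in every dimension. A finite input alphabet is then exact, rather than an approximation. The circles of [8] are replaced by finite constellations, however large $R$ is. For channels with bounded likelihood ratios, a weaker conclusion holds without any smoothness.

The proof varies the input and the test channel together. The second-order optimality condition makes the channel densities at the support points eigenvectors, up to a rank-one term, of a compact perturbation of a self-adjoint operator. An infinite support is incompatible with the spectrum of such an operator.

## II. Main Result

All alphabets are standard Borel spaces. A channel from $\mathcal S_Y$ to $\mathcal S_X$ is given by jointly measurable densities $f(x|y)$ with respect to a probability measure $\nu$. We fix a measurable cost $c\colon\mathcal S_X\to\mathbb R^m$ and a closed set $\mathcal C\subseteq\mathbb R^m$. Throughout, we assume that some measurable $M\ge1$ satisfies

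$$
\frac1{M(x)}\le f(x|y)\le M(x),\qquad \|c(x)\|\le M(x),\qquad \int M^r\,d\nu<\infty\ \ \text{for all } r\ge1. \tag{2}
$$

**Definition 1.** An input law $\mu$ is *admissible* if $\mathbb E[c(X)]\in\mathcal C$. Let $C(R)$ be the supremum of (1) over admissible inputs. A pair $(\mu,U)$ is *optimal* if $\mu$ is admissible, $Y-X-U$, $I(X;U)\le R$, and $I(Y;U)=C(R)$. We then call $\mu$ an *optimal input*.

We fix $0<R<\infty$. To exclude a trivial case, we assume that some admissible input is not a point mass.

**Definition 2.** The channel is

1. *diffuse* if $\nu\{x: f(x|y)=t f(x|y')\}=0$ for all $y\ne y'$ and $t>0$;
2. *strongly independent* if, for every set $E$ with $\nu(E)>0$, the functions $f(\cdot|y)$, $y\in\mathcal S_Y$, are linearly independent in $L^1(E,\nu)$;
3. *analytic* if $\mathcal S_Y\subset\mathbb R^d$ is compact and there is an open set $\Omega\subseteq\mathbb C^d$ containing $\mathcal S_Y$ to which every $f(x|\cdot)$ extends holomorphically, with $|f(x|z)|\le M(x)$ and $f(\cdot|z)$ measurable.

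A strongly independent channel is diffuse.

**Theorem 3.** *If the channel is analytic and diffuse, then some optimal input has finite support. If it is analytic and strongly independent, then every optimal input has finite support.*

**Corollary 4.** *Let $X=HY+N$, where $H$ is a real matrix of full column rank and $N$ is standard Gaussian. Restrict $Y$ to a compact set and $\mathbb E[YY^{\mathsf T}]$ to a closed set. Then an optimal input exists, and every optimal input has finite support.*

*In particular, for the complex scalar Gaussian channel with $|Y|\le A$ and $\mathbb E|Y|^2\le P$, where $A,P>0$, the supremum of (1) over circularly symmetric admissible inputs is strictly smaller than $C(R)$.*

The next theorem needs no smoothness or finite-dimensional structure.

**Theorem 5.** *Suppose that the channel is diffuse, that $M$ in (2) is constant, and that the densities $f(\cdot|y)$ are linearly independent in $L^1(\nu)$. Then every optimal input has at least two atoms.*

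For example, take additive noise on the circle with density proportional to $\cosh(t-\pi)$ on $[0,2\pi)$, a wrapped Laplace law. Its translates have kinks at different points and piecewise strictly monotone ratios, so Thm. 5 applies. The uniform input achieves the ordinary capacity, but it does not achieve $C(R)$.

*Remark 1.* Suppose that finitely many pairs may be time-shared, as in [4]. Each pair in an optimal mixture is optimal for its own rate and cost vector. The conclusions about all optimal inputs therefore apply to each pair with $I(Y;U)>0$.

*Remark 2.* We do not bound the number of mass points, and we do not claim that $U$ is finite. Cor. 4 does not cover an average power constraint alone on an unbounded alphabet.

## III. Preliminaries

Logarithms are natural. We use mutual information on general alphabets and its basic properties as collected in [2, Sec. III].

For a pair $(\mu,U)$, let $p$ and $q$ be the laws of $X$ and $U$, and put

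$$
k_y(x)=\frac{f(x|y)}{\int f(x|y')\,d\mu(y')}.
$$

By (2), $p$ is equivalent to $\nu$, we have $M^{-2}\le k_y\le M^2$, and $M\in L^r(p)$ for all finite $r\ge1$. We write $\langle h,h'\rangle=\int hh'\,dp$, without conjugation. The norm of a function or random variable is its $L^2$-norm. For a bounded measurable function $a$ on $\mathcal S_Y$, let

$$
\bar a(x)=\mathbb E[a(Y)\mid X=x]=\int a(y)k_y(x)\,d\mu(y).
$$

A bounded function on $\mathcal S_X$ is identified with its multiplication operator on $L^2(p)$.

We need the following standard results.

**Lemma 6.**

1. *(Analytic Fredholm theorem [10, Thm. VI.14].) Let $T(\alpha)$ be a holomorphic family of compact operators on a Hilbert space, indexed by a connected open set $G\subseteq\mathbb C$. If $I-T(\alpha)$ is invertible for one $\alpha$, then its inverse exists and is holomorphic outside a set with no limit point in $G$.*
2. *(See [11, Ch. 1].) The common zero set of any family of holomorphic functions on an open subset of $\mathbb C^d$ is an analytic set. Analytic sets are locally connected. A holomorphic function whose modulus attains its maximum on a connected analytic set is constant on that set.*

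The next lemma gives the self-consistent equations of [1] on general alphabets, together with a uniform bound. The comparison argument is the one behind the Blahut–Arimoto algorithm [12].

**Lemma 7.** *Let the channel be diffuse and $(\mu,U)$ optimal. Then $I(Y;U)>0$. Moreover, there are $\lambda\in(0,1]$ and $\Lambda<\infty$ such that, after deleting a $q$-null set, the density $w$ of $(U,X)$ with respect to $q\times p$ can be chosen to satisfy*

$$
w(u,x)=\frac{e^{\ell(u,x)/\lambda}}{Z(x)},\qquad Z(x)=\int e^{\ell(u,x)/\lambda}\,dq(u), \tag{3}
$$

*where*

$$
g(u,y)=\langle w(u,\cdot),k_y\rangle,\qquad \ell(u,x)=\int \log g(u,y)\,k_y(x)\,d\mu(y). \tag{4}
$$

*Both $w$ and $g$ take values in $[\Lambda^{-1},\Lambda]$.*

*Proof.* For any input, $S_{\mathrm{IB}}$ is nondecreasing and, by time sharing, concave. It satisfies $0\le S_{\mathrm{IB}}(r)\le r$. Quantizing $X$ shows that it tends to $I(Y;X)\le2\,\mathbb E\log M(X)<\infty$. This limit is positive unless the input is a point mass. Hence $C(R)>0$, and $\mu$ is not a point mass.

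We claim that $I(Y;U)<I(Y;X)$. Otherwise $Y-U-X$ holds, so the posterior $V=P_{Y|X}$ is almost surely a function of $U$. The law of $V$ has no atoms. Indeed, if $V$ were constant on a set $E$ with $p(E)>0$, Fubini's theorem would give $y\neq y'$ with $f(\cdot|y)/f(\cdot|y')$ constant a.e. on $E$. Thus $I(X;U)\ge I(V;V)=\infty$, a contradiction.

It follows that a supporting line of $S_{\mathrm{IB}}$ at $R$ has slope $\lambda\in(0,1]$. For the input $\mu$, the variable $U$ maximizes $I(Y;U)-\lambda I(X;U)$ among all test channels of finite rate.

The density $w$ exists because $I(X;U)<\infty$. Define $g$ and $\ell$ by (4). Then $g$ is the density of $(U,Y)$ with respect to $q\times\mu$. Put $\eta(u)=2\langle w(u,\cdot),\log M\rangle$, which is $q$-integrable. After deleting a null set, $\eta(u)<\infty$ and $\int w(u,x)\,dp(x)=\int g(u,y)\,d\mu(y)=1$ for all $u$. Jensen's inequality gives

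$$
\log g(u,y)\ge-\eta(u),\qquad -\eta(u)\le\ell(u,x)\le2\log M(x).
$$

Hence $z_0\le Z\le M^{2/\lambda}$ for some constant $z_0>0$, and

$$
w^*:=e^{\ell/\lambda}/Z\le M^{2/\lambda}/z_0 .
$$

Generate $U^*$ from $X$ by the kernel $w^*(u,x)\,dq(u)$. The variational bounds on mutual information give

$$
I(Y;U^*)\ge\mathbb E\log g(U^*,Y)=\mathbb E\,\ell(U^*,X),\qquad I(X;U^*)\le\mathbb E\log w^*(U^*,X).
$$

The expectations are finite by the preceding estimates. Therefore

$$
I(Y;U^*)-\lambda I(X;U^*)\ge\lambda\,\mathbb E\log Z(X).
$$

On the other hand,

$$
I(Y;U)-\lambda I(X;U)=\lambda\,\mathbb E\log Z(X)-\lambda D(P_{UX}\|P_{U^*X}).
$$

The divergence must vanish, so $w=w^*$ a.e. After deleting another $q$-null set, we may take $w=w^*$ without changing $g$.

Finally, $w\le M^{2/\lambda}/z_0$ bounds both $g$ and $\eta$ by constants. Thus $\log g$ is bounded, and so are $\ell$ and, by (3), $\log w$. ∎

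The following lemma contains the spectral argument.

**Lemma 8.** *Let $h\in L^\infty(p)$ be real, let $B$ be a compact operator on complex $L^2(p)$, and let $v,v'\in L^2(p)$. Put $G=\mathbb C\setminus[\operatorname{ess\,inf}h,\operatorname{ess\,sup}h]$. Then there are at most countably many $\alpha\in G$ for which some $k\in L^2(p)$ satisfies*

$$
(\alpha-h-B)k\in\mathbb C h,\qquad \langle v,k\rangle=e^{\alpha}\langle v',k\rangle\ne0. \tag{5}
$$

*For each $\alpha\in G$, the solutions $k$ lie in a finite-dimensional space.*

*Proof.* For $\alpha\in G$, write

$$
\alpha-h-B=(\alpha-h)\big(I-(\alpha-h)^{-1}B\big).
$$

This operator has a finite-dimensional kernel, which proves the last claim. It is invertible for large $|\alpha|$. By Lem. 6, its inverse is holomorphic on a connected open set $G'\subseteq G$ with $G\setminus G'$ countable. On $G'$, define

$$
r(\alpha)=\langle v,(\alpha-h-B)^{-1}h\rangle,\qquad s(\alpha)=\langle v',(\alpha-h-B)^{-1}h\rangle .
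$$

If $\alpha\in G'$ admits a solution of (5), then $k$ is a multiple of $(\alpha-h-B)^{-1}h$. Hence $r(\alpha)=e^\alpha s(\alpha)\ne0$.

Suppose that this happens for uncountably many $\alpha$. Then $r=e^\alpha s$ on $G'$ by the identity theorem, and $s\not\equiv0$. The Neumann series shows that $r$ and $s$ are holomorphic at infinity. Thus $e^\alpha$ is meromorphic at infinity, which is false. ∎

## IV. Proof of an Operator Equation

In this section the channel is diffuse, $(\mu,U)$ is optimal, and we use the notation of Lem. 7. Our goal is the following proposition.

**Proposition 9.** *There is a set $\mathcal U_0$ with $q(\mathcal U_0)=1$ that has the following property. For $u,u'\in\mathcal U_0$, put $L(y)=\log\frac{g(u,y)}{g(u',y)}$. Then there is a compact operator $B$ on $L^2(p)$ such that*

$$
\big(L(y)-\bar L-B\big)k_y\in\mathbb C\bar L\qquad\text{for $\mu$-a.e. }y. \tag{6}
$$

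*Remark 3.* If the input is changed to $(1+\varepsilon a)\mu$, the output law changes by $\varepsilon\bar a$. The test channel can adapt to this change, which yields a gain of order $\varepsilon^2$. The loss of order $\varepsilon^2$ depends only on $\mathbb E[a(Y)|U]$, the part of the change that passes through the bottleneck. The map $\bar a\mapsto\mathbb E[a(Y)|U]$ is compact, and comparing gain with loss produces $B$. The rank-one term in (6) comes from the rate constraint.

To make this precise, let $j(x)=\mathbb E[\log w(U,X)\mid X=x]$, and define $K\colon L^2(p)\to L^2(q)\oplus\mathbb R^{m+2}$ by

$$
Kh=\Big(u\mapsto\langle w(u,\cdot),h\rangle,\ \langle 1,h\rangle,\ \langle c,h\rangle,\ \langle j,h\rangle\Big).
$$

Since $w$ is bounded, $K$ is a Hilbert–Schmidt operator. The first component of $K\bar a$ is $\mathbb E[a(Y)|U]$. For bounded real $a$, put

$$
D_a(u,x)=\int a(y)\big(\log g(u,y)-\ell(u,x)\big)k_y(x)\,d\mu(y).
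$$

Let $\mathcal N\subseteq L^2(P_{UX})$ be the closed subspace of functions $\psi(x)+\tau\ell(u,x)$, with $\psi\in L^2(p)$ and $\tau\in\mathbb R$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$.

**Lemma 10.** *There is a constant $\gamma$ such that $\|\Pi D_a\|\le\gamma\|K\bar a\|$ for all bounded measurable $a$.*

*Proof.* Write $i_Y=\log g(U,Y)$, $i_X=\log w(U,X)$, and $b_0=i_X-j(X)$. If $b_0$ vanished a.s., then $w=1$ a.e., contradicting $I(Y;U)>0$. By (3), $\mathcal N=L^2(p)\oplus\mathbb Rb_0$, and

$$
\mathbb E[b_0i_X]=\|b_0\|^2>0,\qquad \mathbb E[b_0i_Y]=\mathbb E[b_0\ell]=\lambda\|b_0\|^2. \tag{7}
$$

Assume first that

$$
\langle1,\bar a\rangle=0,\qquad \langle c,\bar a\rangle=0,\qquad \langle j,\bar a\rangle=0. \tag{8}
$$

Set $b=\frac13\Pi D_a$. This function is bounded because $D_a$ and $b_0$ are. It satisfies $\mathbb E[b|X]=0$ and $\mathbb E[b\,i_X]=0$. For $t\in\mathbb R$ and small $|\varepsilon|$, multiply the law of $(Y,X,U)$ by

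$$
\rho=(1+\varepsilon a)(1+\varepsilon b+\varepsilon^2tb_0).
$$

The result is a probability law with input $(1+\varepsilon a)\mu$ and the same channel. It satisfies $Y-X-U$ and has the same expected cost.

For a random variable $T$, let $\rho_T=\mathbb E[\rho|T]$ and $\Phi(T)=\mathbb E[\rho_T\log\rho_T]$. For $V\in\{Y,X\}$, the perturbed mutual information is

$$
I_\varepsilon(V;U)=\mathbb E[\rho\, i_V]+\Phi(V,U)-\Phi(V)-\Phi(U).
$$

By boundedness, $\Phi(T)=\frac{\varepsilon^2}2\|\mathbb E[a+b|T]\|^2+O(\varepsilon^3)$. Since $\mathbb E[a|V,U]=\mathbb E[a|V]$ and $\mathbb E[b|V]=0$, we obtain

$$
I_\varepsilon(V;U)=I(V;U)+\varepsilon\,\mathbb E[(a+b)i_V]+\varepsilon^2\big(Q_V+t\,\mathbb E[b_0i_V]\big)+O(\varepsilon^3), \tag{9}
$$

where

$$
Q_V=\mathbb E[ab\,i_V]+\tfrac12\|\mathbb E[b|V,U]\|^2-\tfrac12\|\mathbb E[a+b|U]\|^2.
$$

For $V=X$, the linear term in (9) vanishes by (8) and the choice of $b$. Given $\delta>0$, choose $t$ with $Q_X+t\|b_0\|^2=-\delta$. Then $I_\varepsilon(X;U)\le R$ for small $\varepsilon$ of either sign, so optimality gives $I_\varepsilon(Y;U)\le I(Y;U)$. Averaging (9) over $\pm\varepsilon$ and using (7), we find $Q_Y-\lambda Q_X-\lambda\delta\le0$. Letting $\delta\to0$ yields

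$$
\begin{aligned}
\mathbb E[ab(i_Y-\lambda i_X)]&\le\tfrac\lambda2\|b\|^2+\tfrac{1-\lambda}2\|\mathbb E[a+b|U]\|^2\\
&\le\tfrac32\|b\|^2+\|\mathbb E[a|U]\|^2 .
\end{aligned}
$$

By (3) and $\mathbb E[b|X,Y]=0$, the left side equals $\mathbb E[bD_a]=3\|b\|^2$. Hence

$$
\|\Pi D_a\|^2\le6\,\|\mathbb E[a|U]\|^2. \tag{10}
$$

For general $a$, let $\phi(a)\in\mathbb R^{m+2}$ collect the left sides in (8). Choose a linear right inverse $\sigma$ of $\phi$ on its finite-dimensional range. Inequality (10) applies to $a-\sigma\phi(a)$. Both $\|\Pi D_{\sigma\phi(a)}\|$ and $\|\mathbb E[\sigma\phi(a)|U]\|$ are at most a constant times $\|\phi(a)\|\le\|K\bar a\|$. The triangle inequality completes the proof. ∎

*Proof of Prop. 9.* By Lem. 10, the map $K\bar a\mapsto\Pi D_a$ is well defined and extends to a bounded operator $T$. The norms of $L^2(P_{UX})$ and $L^2(q\times p)$ are equivalent. Thus $TK\colon L^2(p)\to L^2(q\times p)$ is Hilbert–Schmidt, and it has a kernel $\kappa\in L^2(q\times p\times p)$. For $q$-a.e. $u$, the kernel $\kappa(u,\cdot,\cdot)$ defines a Hilbert–Schmidt operator $B_u$ on $L^2(p)$.

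For each $a$, there are $\psi_a\in L^2(p)$ and $\tau_a\in\mathbb R$ such that

$$
D_a(u,\cdot)=B_u\bar a+\psi_a+\tau_a\ell(u,\cdot)\qquad\text{for $q$-a.e. }u. \tag{11}
$$

Fix a countable algebra generating the $\sigma$-algebra of $\mathcal S_Y$. Let $\mathcal U_0$ be a set of full measure on which $B_u$ is defined and (11) holds for all indicators of sets in this algebra.

Subtract (11) at $u'$ from (11) at $u$, and put $B=B_u-B_{u'}$. Since $\bar L=\ell(u,\cdot)-\ell(u',\cdot)$, we obtain

$$
\int_F\big(L(y)-\bar L-B\big)k_y\,d\mu(y)\in\mathbb R\bar L
$$

for every $F$ in the algebra. The component of the integrand orthogonal to $\bar L$ therefore vanishes $\mu$-a.e. ∎

## V. Proof of Theorem 3

Let the channel be analytic and diffuse. An optimal pair exists by the Appendix, and we fix an arbitrary one. We first show that $U$ distinguishes only finitely many classes of inputs.

**Proposition 11.** *The function $y\mapsto g(\cdot,y)|_{\mathcal U_0}$ is locally constant on $\operatorname{supp}\mu$.*

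*Remark 4.* Lem. 8 gives no information about values $L(y)$ in the range of $\bar L$. We avoid this interval by continuing (6) to complex inputs, where a nonconstant $L$ must take nonreal values.

*Proof.* Fix $y_0\in\operatorname{supp}\mu$. Define $k_z$ for $z\in\Omega$ by extending the numerator of $k_y$. Since $|k_z|\le M^2$, the map $z\mapsto k_z$ is holomorphic with values in $L^2(p)$. The functions $g(u,z)=\langle w(u,\cdot),k_z\rangle$ satisfy

$$
|g(u,z)-g(u,y_0)|\le\Lambda\|k_z-k_{y_0}\|.
$$

On a small ball $\Omega_0$ around $y_0$, they therefore all have positive real part and holomorphic principal logarithms.

Choose $u_0,u_1,\ldots\in\mathcal U_0$ such that the functions $w(u_n,\cdot)$ are dense in $\{w(u,\cdot):u\in\mathcal U_0\}\subseteq L^2(p)$. Put $L_n(z)=\log g(u_n,z)-\log g(u_0,z)$. Let $B_n$ be the operator of Prop. 9 for the pair $(u_n,u_0)$, and define

$$
\mathcal Z=\big\{z\in\Omega_0:\ (L_n(z)-\bar L_n-B_n)k_z\in\mathbb C\bar L_n\ \text{ for all }n\big\}.
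$$

Pairing with vectors orthogonal to $\bar L_n$ exhibits $\mathcal Z$ as the common zero set of a family of holomorphic functions. By Prop. 9 and continuity, $\mathcal Z$ contains $\Omega_0\cap\operatorname{supp}\mu$. By Lem. 6, the connected component $\mathcal Z_0$ of $y_0$ is an analytic set that is open in $\mathcal Z$.

For $z\in\mathcal Z$, condition (5) holds with

$$
\alpha=L_n(z),\quad k=k_z,\quad h=\bar L_n,\quad B=B_n,\quad v=w(u_n,\cdot),\quad v'=w(u_0,\cdot).
$$

By Lem. 8, $L_n$ takes at most countably many nonreal values on $\mathcal Z$. The continuous function $\operatorname{Im}L_n$ thus has countable range on the connected set $\mathcal Z_0$. It vanishes at $y_0$, so it vanishes on $\mathcal Z_0$. The maximum principle applied to $e^{\mathrm iL_n}$ now shows that $L_n$ is constant on $\mathcal Z_0$.

Let $y\in\mathcal Z_0\cap\operatorname{supp}\mu$ and $\theta=g(u_0,y)/g(u_0,y_0)$. Then $g(u_n,y)=\theta g(u_n,y_0)$ for all $n$. By density, the same holds for all $u\in\mathcal U_0$. Integrating with respect to $q$ gives $\theta=1$. ∎

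*Proof of Thm. 3.* By Prop. 11 and compactness, $\operatorname{supp}\mu$ is a finite disjoint union of relatively open sets on which $g(\cdot,y)$ is constant.

On each of these sets, replace $\mu$ by a finitely supported measure on the same set. By Carathéodory's theorem, we can preserve the mass and the integrals of $y\mapsto\langle c,k_y\rangle$ and $y\mapsto\langle j,k_y\rangle$. Keep the test channel. The law $q$, the information $I(Y;U)$, and the expected cost are unchanged. Since $j(x)=D(P_{U|X=x}\|q)$, the rate $I(X;U)=\mathbb E[j(X)]$ is unchanged as well. This proves the first assertion.

Now assume strong independence. Let $\Gamma$ be one of the sets above, with $g(\cdot,y)=g_0$ for $y\in\Gamma$. We show that $\Gamma$ is finite. Put

$$
E=\{x:\ u\mapsto\log g_0(u)-\ell(u,x)\text{ is not $q$-a.e. constant}\}.
$$

If $p(E)=0$, then (3) makes $U$ independent of $X$, contradicting $I(Y;U)>0$. Hence $p(E)>0$.

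Consider the bounded functions $a$ that vanish outside $\Gamma$. For these,

$$
\mathbb E[a|U]=g_0(U)\,\mathbb E[a],\qquad D_a(u,x)=\big(\log g_0(u)-\ell(u,x)\big)\bar a(x).
$$

The map $a\mapsto K\bar a$ therefore has finite rank. By Lem. 10, $D_a\in\mathcal N$ on a subspace of finite codimension. After one further linear condition, $D_a$ depends on $x$ alone, which forces $\bar a=0$ a.e. on $E$.

Thus the restrictions $\bar a|_E$ form a finite-dimensional, hence closed, subspace of $L^2(E,p)$. Taking for $a$ the normalized indicators of shrinking neighborhoods of $y\in\Gamma$ shows that this subspace contains $k_y|_E$. These functions are linearly independent, so $\Gamma$ is finite. ∎

*Proof of Cor. 4.* Let $\nu$ be the law of $N$ and let $H^+$ be a left inverse of $H$. Take

$$
f(x|z)=\exp\!\big(x^{\mathsf T}Hz-\tfrac12z^{\mathsf T}H^{\mathsf T}Hz\big),\qquad c(x)=H^+(xx^{\mathsf T}-I)(H^+)^{\mathsf T}.
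$$

Then $\mathbb E[c(X)]=\mathbb E[YY^{\mathsf T}]$. For bounded $\Omega$, both (2) and analyticity hold with $M(x)=\beta e^{\beta\|x\|}$ and $\beta$ large. Since $H$ is injective, a nontrivial finite linear combination of the functions $f(\cdot|y)$ is a nonzero real-analytic function of $x$. Its zero set is null, so the channel is strongly independent and Thm. 3 applies.

After scaling, the complex scalar channel is a case of this with $d=2$. By the Appendix, the supremum over circularly symmetric admissible inputs is attained. If it equaled $C(R)$, a maximizer would be both finite and circularly symmetric. It would then be the point mass at zero, contradicting $C(R)>0$. ∎

## VI. Proof of Theorem 5

Fix an optimal pair, and choose $u,u'\in\mathcal U_0$ such that the function $L$ of Prop. 9 is not $\mu$-a.e. constant. Such a choice exists. Otherwise the normalization $\int g(u,y)\,d\mu(y)=1$ would make all the functions $g(u,\cdot)$ equal $\mu$-a.e., and $I(Y;U)$ would vanish.

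Let $s$ be the $\mu$-essential supremum of $L$. Since $M$ is constant, every $x$ satisfies

$$
s-\bar L(x)=\int\big(s-L(y)\big)k_y(x)\,d\mu(y)\ge M^{-2}\big(s-\mathbb E[L(Y)]\big)>0.
$$

Hence $\Gamma_+=\{y:L(y)>\operatorname{ess\,sup}\bar L\}$ has positive $\mu$-measure. Remove from it the null set on which (6) fails.

Apply Lem. 8 with $h=\bar L$, $v=w(u,\cdot)$, and $v'=w(u',\cdot)$. It shows that $L$ takes countably many values on $\Gamma_+$, and that the functions $k_y$ belonging to any one value lie in a finite-dimensional space. By linear independence, each value is taken at finitely many points. Thus $\Gamma_+$ is countable and contains an atom.

The same argument applied to $\{y:L(y)<\operatorname{ess\,inf}\bar L\}$ gives a second atom. ∎

## Appendix

### Existence of an Optimal Pair

Let the channel be analytic. The admissible inputs form a weakly closed set, because $y\mapsto\int c(x)f(x|y)\,d\nu(x)$ is continuous. We show that the supremum of (1) over any nonempty weakly closed set of inputs is attained by a pair.

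The map $x\mapsto f(x|\cdot)$ into the continuous functions on $\mathcal S_Y$ is Borel. By [13, Thm. 13.11], there is a Polish topology on $\mathcal S_X$, with the same Borel sets, that makes it continuous.

Take a maximizing sequence $(Y_n,X_n,U_n)$ with inputs $\mu_n$. Replacing $U_n$ by the posterior $P_{Y_n|U_n}$ preserves $I(Y_n;U_n)$ and does not increase the rate. We may therefore assume that $U_n=P_{Y_n|U_n}$, with values in the compact space of probability measures on $\mathcal S_Y$. The laws of $X_n$ are dominated by $M\nu$, so the joint laws are tight. Along a subsequence they converge weakly to the law of some $(Y,X,U)$, and $\mu_n\to\mu$. By dominated convergence, $(Y,X)$ has input $\mu$ and channel $f$.

Let $\pi_n(x)$ and $\pi(x)$ be the posteriors given $x$ under $\mu_n$ and $\mu$. Then $\pi_n(x_n)\to\pi(x)$ whenever $x_n\to x$. Hence $(Y_n,X_n,U_n,\pi_n(X_n))$ converges in law to $(Y,X,U,\pi(X))$. Testing against bounded continuous functions, we obtain

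$$
P_{Y|XU}=\pi(X),\qquad P_{Y|U}=U.
$$

In particular, $Y-X-U$ holds and $I(Y;X|U)=\mathbb E\,D(\pi(X)\|U)$.

Divergence is jointly lower semicontinuous under weak convergence on Polish spaces [14]. Therefore

$$
I(X;U)\le R,\qquad I(Y;X|U)\le\liminf_n I(Y_n;X_n|U_n).
$$

Finally, with $f_n=\int f(\cdot|y)\,d\mu_n(y)$, the bounds (2) and dominated convergence give

$$
I(Y_n;X_n)=\iint f\log f\,d\nu\,d\mu_n-\int f_n\log f_n\,d\nu\ \longrightarrow\ I(Y;X).
$$

Thus $I(Y;U)=I(Y;X)-I(Y;X|U)\ge\limsup_n I(Y_n;U_n)$. ∎
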